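# Deterministic Dueling Bandits for the Banks Set: The Optimal Exponent Is 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ramamohan, Rajkumar and Agarwal gave dueling bandit algorithms with $O(K^2\ln T)$ regret for several tournament solutions, including the Banks set. We show that for deterministic algorithms targeting the Banks set, the exponent 2 can be lowered to 3/2 and no further. Every deterministic algorithm has a noiseless instance on which 99% of its first $\Omega(K^{3/2})$ trials involve no Banks winner. Likewise, finding one Banks winner deterministically takes $\Theta(K^{3/2})$ noiseless comparisons; the previous lower bound was $\Omega(K^{4/3})$. If the comparisons are made in $r$ batches, with $r$ at least a constant times $\ln\ln K$, the deterministic complexity is $\Theta(K^{3/2}+K^2/(r\ln K))$. For the minimal covering set, deterministic algorithms incur worst-case regret $K^{2-o(1)}$ even with full adaptivity.

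## 1 Introduction

In a dueling bandit problem [1], a learner repeatedly compares two of $K$ arms and sees which one wins. Since preferences may be cyclic, there may be no arm that beats all others. Ramamohan, Rajkumar and Agarwal [2] therefore measure regret against a tournament solution: the top cycle, the uncovered set, or the Banks set. Their template, UCB-TS, turns any selection procedure obeying two safety conditions into an algorithm with $O(K^2\ln T)$ regret at fixed gaps. Their procedures are deterministic once ties are broken by a fixed rule.

That analysis allows for exploring every pair of arms, although the learner needs only one winner. We determine how much of this exploration a deterministic learner can avoid for the Banks set, the most selective of the three targets.

**Contributions.** All our lower bounds use noiseless instances and sufficiently large $K$.

1. Deterministic algorithms need $\Omega(K^{3/2})$ comparisons to find a Banks winner, and incur $\Omega(\min\{T,K^{3/2}\})$ regret. This holds even if every trial involving a winner is free (Theorems 3 and 4).
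2. A deterministic selection procedure for UCB-TS has $O(K^{3/2}\ln T/\Delta^2)$ regret with high probability whenever all gaps are at least $\Delta$ (Theorem 6). On noiseless instances, the product $K^{3/2}\ln T$ is optimal among safe *ordinal* procedures. These read only the directions of resolved pairs and never replay such a pair (Theorem 7).
3. We determine the deterministic trade-off between batches and comparisons up to constants, from order $\ln\ln K$ batches upward (Theorems 3 and 8).
4. For the minimal covering set, deterministic algorithms cannot improve on the exponent 2 (Theorem 9).

**Table 1:** Noiseless comparisons needed to find one winner deterministically.

| Target | Previously | This paper |
|---|---|---|
| Top cycle | $\Theta(K)$ | |
| Uncovered set | $\Omega(K^{4/3})$, $O(K^{3/2})$ | |
| Banks set | $\Omega(K^{4/3})$, $O(K^{3/2})$ | $\Theta(K^{3/2})$ |
| Banks set, $r\ge c_0\ln\ln K$ batches | $\Omega(K^{4/3})$ | $\Theta(K^{3/2}+K^2/(r\ln K))$ |
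| Minimal covering set | $\Omega(K^{4/3})$, $O(K^2)$ | $K^{2-o(1)}$ |

**Related work.** The closest work concerns *kings*, the members of the uncovered set. Shen, Sheng and Wu [3] proved deterministic bounds of $\Omega(K^{4/3})$ and $O(K^{3/2})$ for finding a king; see also Ajtai et al. [4]. Every Banks winner is a king, and their algorithm in fact returns a Banks winner, so both bounds carry over. To our knowledge, nothing sharper was known for the Banks set. Their adversary cannot give a better bound for kings [5], and that gap is still reported as open [6]. We do not close it, but we show that any deterministic $o(K^{3/2})$ algorithm must sometimes return a king outside the Banks set.

Approximate kings can be found with $O(K^{4/3})$ comparisons in two batches [6], improving on [7]. With randomization, $O(K)$ expected comparisons suffice for an exact king [8, 9]. Maiti and Dey [10] proved quadratic lower bounds for computing an entire solution set, which a learner need not do. Komiyama et al. [11] gave asymptotic regret lower bounds for the Copeland set, and Agarwal et al. [12] studied batched dueling bandits with a Condorcet winner.

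**Organization.** Section 2 fixes notation, and Section 3 describes an adversary. Sections 4 and 5 treat the Banks set and the minimal covering set. The main proofs are in the appendices.

## 2 Comparisons, Tournament Solutions, and Regret

Throughout, $K$ exceeds a sufficiently large absolute constant.

**Instances.** A preference matrix $\mathbf P\in[0,1]^{K\times K}$ satisfies $P_{ij}+P_{ji}=1$, and $P_{ij}\ne\frac12$ for $i\ne j$. On trial $t$ the learner picks $(i_t,j_t)$, and $i_t$ wins with probability $P_{i_tj_t}$. We say that $i$ *beats* $j$, written $i\succ j$, if $P_{ij}>\frac12$. The gap is $\Delta_{ij}=|P_{ij}-\frac12|$. An instance is *noiseless* if its off-diagonal entries are 0 or 1, and we then identify it with its tournament.

**Algorithms.** An algorithm is *deterministic* if its choices are a function of the earlier outcomes between distinct arms. (The outcome of a trial $(i,i)$ is a fair coin, so using it counts as randomization.) It may know the horizon. An *$r$-batch* algorithm makes its comparisons in at most $r$ groups, each chosen before any of its own outcomes are seen. Group sizes may be adaptive, so taking $r$ large covers fully sequential algorithms.

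**Banks set.** A *chain* is a nonempty set of arms that induces a transitive subtournament. Its *head* is the member that beats all the others. An arm *beats a set* if it beats every member. The Banks set $\mathrm{BA}$ [13] consists of the heads of inclusion-maximal chains. Equivalently,

$$a\in \mathrm{BA}\iff a\text{ heads a chain that no arm beats.}\tag{1}$$

Indeed, no arm beats a maximal chain. Conversely, extending an unbeaten chain cannot change its head, since a new head would beat it.

**Regret.** For a tournament solution $\mathrm S$, let
$$M_T^{\mathrm S}=\#\{t\le T:\ i_t\notin \mathrm S(\mathbf P)\text{ and } j_t\notin \mathrm S(\mathbf P)\}.$$
Our lower bounds are for $M_T^{\mathrm S}$. If each non-winner has individual regret at least $\gamma$, then the weak, average and strong regrets are all at least $\gamma M_T^{\mathrm S}$. For example, charging a non-winner the largest gap by which a Banks winner beats it gives $\gamma=\frac12$ on noiseless instances.

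Our upper bound is for any cumulative regret $\mathcal R_T^{\mathrm S}$ whose per-trial cost lies in $[0,1]$ and vanishes when both arms are winners.

**UCB-TS.** Fix $\alpha>\frac12$. Suppose that before trial $t$, distinct arms $i,j$ have met $N_{ij}$ times and $i$ has won $W_{ij}$ times. The template sets
$$U_{ij}=\frac{W_{ij}}{N_{ij}}+\sqrt{\frac{\alpha\ln t}{N_{ij}}},$$
with $U_{ij}=1$ if $N_{ij}=0$ and $U_{ii}=\frac12$. It plays the pair that a selection procedure returns on $\mathbf U$. We say that $\mathbf U$ *records* $i\succ j$ if $U_{ji}<\frac12$, and then call $\{i,j\}$ *resolved*.

The two safety conditions of [2] apply whenever $\mathbf P\le\mathbf U$ entrywise:

- *Safe identical-arms:* an output $(a,a)$ has $a\in \mathrm S(\mathbf P)$.
- *Safe distinct-arms:* an output $(a,b)$ with $a\ne b$ either consists of two winners or has $U_{ab}+U_{ba}\ge1+\Delta_{ab}$.

## 3 A Generic Adversary

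The adversaries of [3, 4] prevent any arm from cheaply collecting many wins. We keep this idea and add a second one: whenever the adversary has a free choice, it follows a tournament in which every large set is far from transitive. Then the learner cannot cheaply build long chains either.

Let $s_0=\lceil32\ln K\rceil+1\le 33\ln K$. Fix a *reference tournament* $R$ on $[K]$ with the following property:

$$\text{every linear order on any } s\ge s_0\text{ arms disagrees with }R\text{ on at least } s(s-1)/8\text{ pairs.}\tag{2}$$

A random tournament has this property with positive probability (Lemma 10).

> **Adversary** (integer parameter $D\ge1$). All arms start *light*. When a batch arrives:
>
> 1. Mark as *heavy* each arm that lies in more than $D$ of the distinct pairs requested so far, including this batch.
> 2. If a new pair has exactly one light arm, let that arm win.
> 3. Answer every other new pair according to $R$.
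>
> Repeated pairs get their earlier answers, and pairs $(i,i)$ are ignored.

At the end of the interaction, let $L$ be the set of light arms. For $Z\subseteq L$, complete the answers to a tournament $G_Z$ as follows. An unanswered pair with exactly one arm in $Z$ is won by that arm. All other unanswered pairs follow $R$.

**Theorem 1 (Chains are short and few).** *After any interaction:*

*(a) If $D\ge50\ln^2K$, then $G_\emptyset$ has at most $e^{51D}$ chains, each with at most $9D$ arms.*

*(b) If there were at most $r$ batches, then every chain of $G_\emptyset$ has fewer than $(r+1)s_0$ arms.*

Each arm has at most $D$ recorded wins against $L$. A chain of $O(D)$ arms therefore has $O(D^2)$ such wins, which is too few when $D$ is a small multiple of $\sqrt K$. Exhausting $L$ takes order $KD$ comparisons, and this gives the exponent 3/2.

A regret bound needs more, since the learner might explore among winners for free. We need one completion that excludes almost all arms from the Banks set at once. The bound on the number of chains provides it.

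**Theorem 2 (Hiding the Banks set).** *Suppose at most $KD/4$ distinct pairs were requested. Let $z\ge2$ be an integer with $zD\le K/1000$, and suppose $G_\emptyset$ has at most $e^z$ chains, each with at most $z$ arms. Then there is a random tournament $G$, always consistent with the answers, such that*
$$\Pr\big(a\in \mathrm{BA}(G)\big)\le\tfrac1{200}\qquad\text{for every arm }a.$$

## 4 Lower and Upper Bounds for the Banks Set

### 4.1 Lower Bounds for All Deterministic Algorithms

**Theorem 3 (Finding a Banks winner).** *Suppose a deterministic $r$-batch algorithm outputs an arm after at most*
$$\max\Big\{\frac{K^{3/2}}{40},\ \frac{K^2}{5000\,r\ln K}\Big\}$$
*comparisons. Then on some noiseless instance, every chain headed by its output is beaten by at least $K/3$ arms. In particular, the output is not a Banks winner.*

Thus even approximate Banks winners need $\Omega(K^2/\ln K)$ comparisons in two batches. In contrast, for fixed $\varepsilon>0$, two batches and $O(K^{4/3})$ comparisons find an arm that reaches all but an $\varepsilon$ fraction of the others in at most two steps [6].

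**Theorem 4 (Banks regret).** *Let*
$$T_0=\max\Big\{\frac{K^{3/2}}{1000},\ \frac{K^2}{10^6\,r\ln^2K}\Big\}.$$
*For every deterministic $r$-batch algorithm and every $T\le T_0$, some noiseless instance has $M_T^{\mathrm{BA}}\ge0.99\,T$.*

So a deterministic algorithm with regret $O(K^\beta\ln T)$, uniformly over $K$, $T\ge2$ and noiseless instances, must have $\beta\ge3/2$. The bound also survives small amounts of randomness or noise.

**Corollary 5 (Few random bits, little noise).** *Suppose an $r$-batch algorithm uses at most $\rho$ random bits. Let $T\le2^{-\rho}T_0$ and $0\le\eta<\frac12$. Some instance with off-diagonal entries in $\{\eta,1-\eta\}$ has $\mathbb E M_T^{\mathrm{BA}}\ge0.99\,T(1-\eta T)$.*

Some limit on randomness is necessary. Pick a uniformly random surviving arm, keep only the survivors that beat it, and repeat until none remain. By (1), the last arm picked is a Banks winner, and the expected number of noiseless comparisons is at most $2K$ (compare [8, 9]). Corollary 5 shows that $O(K)$ expected regret on noiseless instances requires $\frac12\log_2K-O(1)$ random bits.

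### 4.2 A Selection Procedure with Exponent 3/2

The following procedure adapts the block method of Shen, Sheng and Wu [3] to confidence bounds. All ties are broken by index.

> **Algorithm 1** SELECTPROC-BLOCK. Input: $\mathbf U$.
>
> 1. $A\leftarrow[K]$.
> 2. Let $B$ be the first $\min\{|A|,\lceil\sqrt K\rceil\}$ arms of $A$.
> 3. If a pair within $B$ is unresolved, return the first such pair.
> 4. Let the pivot $a$ be the arm of $B$ with the most recorded wins within $B$.
> 5. If a pair $\{a,j\}$ with $j\in A\setminus\{a\}$ is unresolved, return the first such pair.
> 6. $A\leftarrow\{j\in A\setminus\{a\}:\mathbf U\text{ records }j\succ a\}$.
> 7. If $A=\emptyset$, return $(a,a)$. Otherwise go to line 2.

**Theorem 6 (Regret of SELECTPROC-BLOCK).** *The procedure satisfies both safety conditions for the Banks set. Let $\Delta=\min_{i\ne j}\Delta_{ij}$, $\alpha>\frac12$ and $\delta\in(0,\frac12]$. With probability at least $1-\delta$, UCB-TS with this procedure satisfies, for all $T$,*
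$$\mathcal R_T^{\mathrm{BA}}\le C(K,\alpha,\delta)+5K^{3/2}\Big(1+\frac{4\alpha\ln T}{\Delta^2}\Big),\quad\text{where } C(K,\alpha,\delta)=\Big(\frac{(4\alpha-1)K^2}{(2\alpha-1)\delta}\Big)^{\frac1{2\alpha-1}}.$$

Taking $\alpha=3/2$ and $\delta=1/K$ makes the first term $O(K^{3/2})$ as well.

Call a deterministic selection procedure *ordinal* if its output depends only on the set of recorded arcs and is never a resolved pair. SELECTPROC-BLOCK is ordinal. Within this class, the factor $\ln T$ is needed too.

**Theorem 7 (Ordinal procedures).** *For every ordinal procedure satisfying the safe identical-arms condition for the Banks set, there is a noiseless instance on which UCB-TS has*
$$M_T^{\mathrm{BA}}\ge\frac{\alpha}{300}K^{3/2}\ln T$$
*for all sufficiently large $T$.*

The procedures of [2] also use the sizes of the confidence bounds to choose among unresolved pairs. They are covered by Theorem 4, but not by Theorem 7.

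### 4.3 The Optimal Trade-off with Batches

**Theorem 8 (Batched complexity).** *There is an absolute constant $c_0$ such that, for all $r\ge c_0\ln\ln K$, the deterministic $r$-batch complexity of finding a Banks winner from noiseless comparisons is*
$$\Theta\Big(K^{3/2}+\frac{K^2}{r\ln K}\Big).$$

Hence order $\sqrt K/\ln K$ batches are necessary and sufficient to reach $O(K^{3/2})$ comparisons. With $\lceil\log_2K\rceil$ batches, a knockout competition finds a member of the top cycle in $K-1$ comparisons, whereas a Banks winner costs $\Theta(K^2/\ln^2K)$.

## 5 A Nearly Quadratic Bound for the Minimal Covering Set

An arm $w$ *covers* $v$ if it beats $v$ and every arm that $v$ beats. A set $Z$ is a *covering set* if each $v\notin Z$ is covered in the subtournament on $Z\cup\{v\}$. Every tournament has a unique inclusion-minimal covering set $\mathrm{MC}$ [14, 15], which therefore lies inside every covering set. Like the Banks set, it refines the uncovered set.

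**Theorem 9 (Minimal covering set).** *There is $T_1=K^2\,2^{-(2+o(1))\sqrt{\log_2K}}$ such that, for every deterministic algorithm and every $T\le T_1$, some noiseless instance has $M_T^{\mathrm{MC}}\ge0.99\,T$. Moreover, no deterministic algorithm always finds a member of $\mathrm{MC}$ within $T_1$ noiseless comparisons.*

The procedure that resolves every pair and then plays a winner is safe, so it has $O(K^2\ln T)$ regret at fixed gaps by [2, Theorem 8]. For this target, its exponent is already optimal among deterministic algorithms.

## 6 Conclusion

For deterministic learners, the best exponent of $K$ in an anytime logarithmic regret bound is 3/2 for the Banks set and 2 for the minimal covering set. The lower bounds pass to every refinement of these solutions. They do not cover unrestricted randomization, and only Theorem 7 concerns the coefficient of $\ln T$ as $T\to\infty$. We leave open the exact batched complexity below order $\ln\ln K$ batches, and whether the $K^{o(1)}$ loss in Theorem 9 is necessary.

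## A Proof of Theorem 1

The proof rests on two lemmas. The first is a standard calculation in the style of Erdős and Moon [16]. The second collects the properties of the adversary.

**Lemma 10.** *A tournament satisfying (2) exists.*

PROOF. Orient all pairs independently and uniformly. By Hoeffding's inequality, a fixed order on $s\ge s_0$ arms has fewer than $\frac14\binom s2$ disagreements with probability at most $e^{-s(s-1)/16}\le K^{-2s}$. There are at most $K^s$ such orders, and $\sum_{s\ge s_0}K^{-s}<1$. □

For an arm $v$, let $\Gamma(v)$ be the set of arms $u$ such that $\{u,v\}$ was first answered while $v$ was light. Write $\Gamma(C)=\bigcup_{v\in C}\Gamma(v)$.

**Lemma 11.**

1. *$|\Gamma(v)|\le D$ for every $v$.*
2. *If $v\succ u$ in $G_\emptyset$ but not in $R$, then $u\in\Gamma(v)$.*
3. *If $u\in L$ and the adversary answered $v\succ u$, then $u\in\Gamma(v)$.*
4. *If at most $KD/4$ distinct pairs were requested, then $|L|\ge K/2$.*

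PROOF. (1) Arms are marked before a batch is answered. So up to and including the last batch answered while $v$ is light, $v$ lies in at most $D$ requested pairs.

(2) An answer departs from $R$ only when a light arm beats a heavy one.

(3) The arm $u$ was always light, so it would have won had $v$ been heavy.

(4) Each heavy arm lies in more than $D$ pairs, so there are at most $2(KD/4)/D=K/2$ heavy arms. □

PROOF OF THEOREM 1. (a) Let $C$ be a chain of $G_\emptyset$ with $s\ge s_0$ arms. By (2), at least $s(s-1)/8$ of its arcs disagree with $R$. By Lemma 11(2) and averaging, some $v\in C$ has
$$|\Gamma(v)\cap C|\ge\frac{s-1}8\ge\frac s9.\tag{3}$$
Lemma 11(1) gives $s\le9D$. Chains with fewer than $s_0$ arms also satisfy this bound, since $s_0\le D$.

To count chains, we encode them through small neighborhoods, in the spirit of Kleitman and Winston [17]. Let $n_s$ be the number of chains with $s$ arms. For $s_0\le s\le 9D$, put $k=\lceil s/9\rceil\le2s/9$. By (3), each such chain is the union of a $k$-subset of some $\Gamma(v)$ and a chain with $s-k$ arms. Therefore
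$$n_s\le K\binom Dk n_{s-k}\le K\,e^{2\sqrt{kD}}\,n_{s-k},$$
using $\binom Dk\le(eD/k)^k$ and $1+\ln x\le2\sqrt x$.

Iterate until the size drops below $s_0$, at which point the count is at most $K^{s_0}$. Each step multiplies the size by at most $8/9$, so there are at most $9\ln K$ steps. In step $i=0,1,\dots$ we have $k\le2D(8/9)^i$. The exponents $2\sqrt{kD}$ thus sum to at most
$$2\sqrt2\,D\sum_{i\ge0}(8/9)^{i/2}\le50D.$$
Summing over $s\le K$, the number of chains is at most
$$K^{1+9\ln K+s_0}\,e^{50D}\le e^{43\ln^2K+50D}\le e^{51D}.$$

(b) Partition the arms into $L$ and at most $r$ further classes, according to the batch in which they became heavy. Two arms in the same class always have the same status, so $G_\emptyset$ agrees with $R$ within each class. By (2), a chain has fewer than $s_0$ arms in each class. □

## B Proof of Theorem 2

The next lemma is also used for Theorem 3.

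**Lemma 12.** *Let $Z\subseteq L$ be disjoint from $\{a\}\cup\Gamma(a)$, and let $C$ be a chain of $G_Z$ headed by $a$. Then $C$ is a chain of $G_\emptyset$, and every arm of $Z\setminus\Gamma(C)$ beats $C$ in $G_Z$.*

PROOF. In $G_Z$, an arm $v\notin Z$ can beat $u\in Z$ only through an answered pair, and then $u\in\Gamma(v)$ by Lemma 11(3). So $a$ beats no arm of $Z$, which gives $C\cap Z=\emptyset$. The first claim follows because $G_Z$ and $G_\emptyset$ agree outside $Z$. By the same observation, no member of $C$ beats an arm of $Z\setminus\Gamma(C)$. □

PROOF OF THEOREM 2. Draw $z$ arms independently and uniformly from $L$. Let $Z$ be the set of arms drawn, and take $G=G_Z$. Fix an arm $a$. Since $|L|\ge K/2$,
$$\Pr\big(Z\text{ meets }\{a\}\cup\Gamma(a)\big)\le\frac{2z(D+1)}K\le\frac{4zD}K\le\frac1{250}.$$
Every chain $C$ of $G_\emptyset$ has $|\Gamma(C)|\le zD\le|L|/500$. As $G_\emptyset$ does not depend on $Z$,
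$$\Pr\big(Z\subseteq\Gamma(C)\text{ for some chain }C\text{ of }G_\emptyset\big)\le e^z\,500^{-z}\le\frac1{1000}.$$
If neither event occurs, Lemma 12 shows that every chain of $G_Z$ headed by $a$ is beaten, so $a\notin\mathrm{BA}(G_Z)$ by (1). The two probabilities sum to at most $1/200$. □

## C Proofs of Theorems 3 and 4 and Corollary 5

In both theorems the first term of the maximum is the larger when $r>\sqrt K$. When treating the second term we may therefore assume $r\le\sqrt K$, which ensures $D\ge1$ below.

PROOF OF THEOREM 3. Choose $D$ and $m$ according to which term is larger:

- For the first term, take $D=\lfloor\sqrt K/9\rfloor$ and $m=9D$. Then $KD/4\ge K^{3/2}/40$.
- For the second, take $m=(r+1)s_0\le66\,r\ln K$ and $D=\lfloor K/(8m)\rfloor$. Then $KD/4\ge K^2/(64m)\ge K^2/(5000\,r\ln K)$.

Run the algorithm against the adversary, and let $a$ be its output. In both cases $|L|\ge K/2$, $mD\le K/8$ and $D+1\le K/24$. By Theorem 1, chains of $G_\emptyset$ have at most $m$ arms.

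Take $Z=L\setminus(\{a\}\cup\Gamma(a))$. The algorithm also outputs $a$ on $G_Z$. By Lemma 12, each chain of $G_Z$ headed by $a$ is beaten by at least
$$|Z|-mD\ge\frac K2-\frac K{24}-\frac K8=\frac K3$$
arms. □

PROOF OF THEOREM 4. Run the algorithm for $T$ trials against the adversary, again with parameters chosen according to the larger term:

- For the first term, take $D=\lfloor\sqrt K/226\rfloor$ and $z=51D$. Then $zD\le K/1000$ and $KD/4\ge K^{3/2}/1000$. Theorem 1(a) bounds the size and number of chains.
- For the second, take $z=\lceil(r+1)s_0\ln K\rceil\le70\,r\ln^2K$ and $D=\lfloor K/(1000z)\rfloor$. Then $KD/4\ge K^2/(8000z)\ge K^2/(10^6r\ln^2K)$. By Theorem 1(b), there are at most $K^{(r+1)s_0}\le e^z$ chains, each with at most $z$ arms.

In both cases Theorem 2 applies. The algorithm makes the same $T$ plays on every tournament consistent with the answers. Each play involves a Banks winner of the random tournament $G$ with probability at most $1/100$. So $\mathbb E M_T^{\mathrm{BA}}\ge0.99\,T$, and some realization of $G$ meets this bound. □

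PROOF OF COROLLARY 5. Run the algorithm with all $2^\rho$ seeds side by side, merging their $j$-th batches for each $j$. This is a deterministic $r$-batch algorithm with $2^\rho T\le T_0$ trials. Theorem 4 gives a noiseless instance on which the average of $M_T^{\mathrm{BA}}$ over seeds is at least $0.99\,T$.

Now reverse each outcome independently with probability $\eta$. The underlying tournament is unchanged. For each seed, the run coincides with the noiseless run with probability at least $1-\eta T$. □

## D Proof of Theorem 6

We use the following published result.

**Lemma 13** ([2, Lemma 16], adapted from [18]). *Let $\alpha>\frac12$ and $\delta\in(0,\frac12]$. For any selection procedure, with probability at least $1-\delta$, UCB-TS has $\mathbf P\le\mathbf U$ on all trials $t\ge C(K,\alpha,\delta)$.*

PROOF OF THEOREM 6. Suppose $\mathbf P\le\mathbf U$, so that all recorded arcs are correct.

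*Safety.* After each pass through line 6, the pivots form a chain headed by the latest pivot, and $A$ is exactly the set of arms that beat this chain. By (1), an output $(a,a)$ has $a\in\mathrm{BA}$. Any other output $(a,b)$ is unresolved. Both of its confidence bounds are then at least $\frac12$, and one is at least $\frac12+\Delta_{ab}$. Hence $U_{ab}+U_{ba}\ge1+\Delta_{ab}$.

*Pairs used.* Let $F$ be the set of pairs inspected in lines 3 and 5 when all arcs of $\mathbf P$ are recorded. On any $\mathbf U\ge\mathbf P$, the procedure follows this same run until it meets an unresolved pair. So every distinct pair it returns lies in $F$.

Put $b=\lceil\sqrt K\rceil$. While $|A|\ge b$, a pass removes the pivot and at least $(b-1)/2$ other arms. There are thus at most $2\sqrt K$ such passes, each inspecting at most $\binom b2+K\le2K$ pairs. All later passes stay within one set of fewer than $b$ arms. Hence $|F|\le4K^{3/2}+K\le5K^{3/2}$.

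*Regret.* Work on the event of Lemma 13. Trials before $C(K,\alpha,\delta)$ cost at most $C(K,\alpha,\delta)$ in total, and later identical pairs cost nothing. Suppose a distinct pair is played on a later trial $t\le T$, after $N\ge1$ earlier plays. Then
$$1+2\sqrt{\alpha\ln t/N}=U_{ab}+U_{ba}\ge1+\Delta,$$
so $N\le4\alpha\ln T/\Delta^2$. Each pair in $F$ therefore contributes at most $1+4\alpha\ln T/\Delta^2$. □

## E Proof of Theorem 7

PROOF. Let $Q=\lfloor K^{3/2}/1000\rfloor$, $D=\lfloor\sqrt K/226\rfloor$ and $z=51D$. As in Appendix C, Theorem 2 applies after any interaction with at most $Q$ pairs.

*Choosing the instance.* Call the procedure $Q$ times, passing each output to the adversary. In each call, set $U_{ji}=0$ for every answer $i\succ j$ given so far. Set all other off-diagonal entries to 1 and the diagonal to $\frac12$. Every noiseless instance consistent with the answers satisfies $\mathbf P\le\mathbf U$.

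By Theorem 2, no arm is a Banks winner in all these instances, so safety rules out identical pairs. Resolved pairs are never returned. The calls therefore produce $Q$ different pairs $e_1,\dots,e_Q$. By Theorem 2 and averaging, there is a consistent tournament $G$ in which at least $0.99\,Q$ of these pairs contain no Banks winner.

*Running UCB-TS on $G$.* Put $h(t)=\lfloor4\alpha\ln t\rfloor+1$. A pair is resolved on trial $t$ exactly when it has been played at least $h(t)$ times, and its recorded direction is then correct. Since resolved pairs are not played, no count exceeds $h(t)$ after trial $t$.

Call $\{t:h(t)=h\}$ epoch $h$. At its start every count is below $h$, so no pair is resolved. The procedure is ordinal, so it plays $e_1$ until that count reaches $h$, then $e_2$, and so on. Epoch lengths grow exponentially in $h$ and eventually exceed $Qh$. From then on, each $e_i$ has count $h$ at the end of epoch $h$.

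For large $T$, apply this to epoch $h(T)-1$:
$$M_T^{\mathrm{BA}}\ge0.99\,Q\,(4\alpha\ln T-1)\ge\frac\alpha{300}K^{3/2}\ln T.\qquad\square$$

## F Proof of Theorem 8

The lower bound is Theorem 3. For the upper bound, we first compare along a sparse random-like graph, an idea used for approximate kings in [7, 6]. Here it lets us add logarithmically many pivots at once, with nearly disjoint sets of defeated arms.

**Lemma 14.** *Let $d\ge\sqrt K$ and $120d<n\le K$. There is a graph $H$ on $n$ vertices such that:*

1. *every degree is at most $2d$;*
2. *any two vertices have at most $\mu=\max\{6d^2/n,\ 3\log_2K\}$ common neighbors;*
3. *every set of at least $n/2$ vertices spans at least $nd/10$ edges.*

PROOF. Include each edge independently with probability $d/n$, and apply Chernoff bounds. Property 1 fails with probability at most $Ke^{-d/3}$. The number of common neighbors of two vertices has mean at most $\mu/6$, so property 2 fails with probability at most $K^22^{-\mu}\le1/K$. A set of at least $n/2$ vertices spans at least $nd/9$ edges in expectation, so property 3 fails with probability at most $2^ne^{-nd/1800}$. For large $K$ these sum to less than 1. □

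PROOF OF THEOREM 8. Fix $d\in[\sqrt K,K]$. We maintain a set $C$, which is empty or a chain, and the set $A$ of arms that beat $C$. Initially $C=\emptyset$ and $A=[K]$.

*The algorithm.* While $|A|>120d$, run a *stage*. Put $n=|A|$, place the graph $H$ of Lemma 14 on $A$, and compare all its edges in one batch. Let
$$s=\Big\lfloor\min\Big\{\frac{\ln K}2,\ \frac n{120d}\Big\}\Big\rfloor\ge1.$$
Call an arm of the current set $A$ *strong* if it beats at least $d/20$ of its $H$-neighbors in $A$. The stage repeats the following two-batch *phase* as long as $|A|>n/2$:

1. Compare all pairs among $\lceil\sqrt K\rceil$ strong arms, and pick a chain $C'$ of $s$ of them.
2. Compare every arm of $C'$ with every other arm of $A$. Add $C'$ to $C$ and update $A$.

After the last stage, compare all pairs in $A$ in one batch. Then repeatedly move any arm of $A$ into $C$ and update $A$, until $A$ is empty. Output the head of $C$.

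*Correctness.* At the start of a phase, $A$ spans at least $nd/10$ edges of $H$. Arms that are not strong win at most $nd/20$ of them. As degrees are at most $2d$, there are at least $n/40\ge\lceil\sqrt K\rceil$ strong arms.

Every tournament on $N$ arms has a chain of at least $\log_2N$ arms: repeatedly pick an arm of largest out-degree and pass to the arms it beats. So $C'$ exists. Since $C'\subseteq A$, the set $C\cup C'$ is a chain. The final chain is unbeaten, so its head is a Banks winner by (1).

*Progress.* We have $s\mu\le d/20$. This follows from $s\le n/(120d)$ and from $3s\log_2K\le\sqrt K/20$ for large $K$. By inclusion–exclusion, the number of arms of $A$ beaten by some member of $C'$ is at least
$$\frac{sd}{20}-\binom s2\mu\ge\frac{sd}{40}.$$
All of these leave $A$.

*Comparisons.* A phase costs at most $K+sK\le2sK$ comparisons, which is at most $80K/d$ per arm removed. All phases together thus cost at most $80K^2/d\le80Kd$. The values of $n$ at least halve from stage to stage, so the graphs cost at most $2Kd$ in total. The last batch costs at most $60Kd$. The total is $O(Kd)$.

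*Batches.* Put $x=K/d$. A stage has at most $40n/(sd)=O(1+n/(d\ln K))$ phases. There are at most $1+\log_2x$ stages, and their values of $n$ sum to at most $2K$. So for an absolute constant $c_1$, the number of batches is at most
$$c_1\Big(1+\ln x+\frac x{\ln K}\Big)\le c_1\Big(\ln\ln K+\frac{2x}{\ln K}\Big),$$
where we used $1+\ln y\le y$ with $y=x/\ln K$.

Take $c_0=2c_1$, and choose $d$ so that $x=\min\{\sqrt K,\ r\ln K/(4c_1)\}$. There are then at most $r$ batches, and the number of comparisons is $O(K^2/x)=O(K^{3/2}+K^2/(r\ln K))$. □

## G Proof of Theorem 9

PROOF. Set
$$k=\lceil\sqrt{\log_2K}\rceil,\qquad z=k^22^{k+1},\qquad D=\Big\lfloor\frac K{10z^2}\Big\rfloor,\qquad T_1=\frac{KD}4.$$
Then $T_1$ has the stated order.

Following Erdős [19], there is a tournament $J$ on $z$ vertices in which every $k$-set is beaten by some other vertex. Indeed, a random tournament fails to have this property with probability at most
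$$z^k(1-2^{-k})^{z-k}\le e^{k\ln z-2k^2+1}<1$$
for large $k$. The property extends to smaller sets by enlarging them.

Run the algorithm against the adversary for at most $T_1$ comparisons, so that $|L|\ge K/2$. Draw $z$ arms independently and uniformly from $L$. Consider two bad events:

- *Two draws coincide or form an answered pair.* Every answered partner of an arm $v\in L$ lies in $\Gamma(v)$. So this event has probability at most $\binom z2\cdot2(D+1)/K\le1/5$.
- *Some $\Gamma(v)$ contains more than $k$ of the draws.* This event has probability at most $K(2zD/K)^{k+1}\le Kz^{-(k+1)}\le K2^{-(k+1)^2}\le1/5$.

Condition on neither event occurring, and let $Z$ be the set of arms drawn. Each fixed arm now lies in $Z$ with probability at most $4z/K\le1/200$.

No pair within $Z$ has been answered. We may therefore define a consistent tournament $G$ by taking $G_Z$ and reorienting the pairs within $Z$ as a copy of $J$.

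Fix $v\notin Z$. By Lemma 11(3), the arms of $Z$ that $v$ beats all lie in $\Gamma(v)\cap Z$, which has at most $k$ elements. Some $w\in Z\setminus\Gamma(v)$ beats this set, and $w$ also beats $v$. So $w$ covers $v$ in $Z\cup\{v\}$. Hence $Z$ is a covering set, and $\mathrm{MC}(G)\subseteq Z$.

Each arm thus belongs to $\mathrm{MC}(G)$ with probability at most $1/200$. In particular, any output arm is wrong on some consistent tournament. Averaging over the $T$ plays, as in the proof of Theorem 4, gives an instance with $M_T^{\mathrm{MC}}\ge0.99\,T$. □
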